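# Polynomial energies of thermal Gaussian states when the polynomial is chosen after the measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ copies of a centered $d$-mode thermal Gaussian state whose occupation covariance satisfies $A\succeq aI$ and has no upper bound. Put $\gamma=1+a^{-1}$. Schubr showed that the worst relative squared risk for a degree-$n$ polynomial energy has scale $\gamma n^2/N$ under collective measurements and $\gamma^2n^2/N$ under heterodyne detection. His collective measurement depends on the polynomial. We determine how much of its advantage survives when the polynomial is disclosed only after an arbitrary collective measurement. As $d\to\infty$, none survives: at every fixed $N,n,a$, the biased and unbiased minimax risks converge exactly to their heterodyne values. For all $d,N,n,a$, the minimax risk is within absolute constants of $\min(1,x_d)$, where

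$$x_d=\frac{n^2}{N}\Big(1+\frac2a+\frac{\min(d,N)}{Na^2}\Big).$$

At fixed $a$, growing degree and $\gamma n^2/N\to\lambda\in(0,\infty)$, the risk tends to $1-e^{-\lambda}$ if $d/N\to0$ and to $1-e^{-\gamma\lambda}$ if $d/N\to\infty$. The upper bounds use a receiver that compresses the copies before heterodyning, whose variance we compute at every degree. The lower bounds use bright reference modes to force vacuum noise into the posterior of every measurement.

**Keywords.** Quantum estimation; thermal Gaussian states; classical shadows; post-measurement information; minimax risk.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

The energy $\operatorname{Tr}\rho f(b)^\dagger f(b)$ of a homogeneous holomorphic polynomial $f$ covers factorial photon moments and multimode intensity correlations. For thermal states with occupation floor $a$, Schubr [15] found the optimal unbiased measurement of each such energy. He also showed that heterodyne detection needs more copies, by a factor of order $\gamma=1+a^{-1}$, for the hardest polynomial. For weak light this factor is large.

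Two resources separate these procedures. The optimal measurement may be collective and non-Gaussian, and it is also tuned to $f$. A heterodyne record can be stored and used for a polynomial chosen later. This suggests a strengthening of [15]: a single collective measurement whose record serves every polynomial at the better rate. We call a measurement *blind* if it does not depend on $f$.

We show how far this strengthening can go. At a fixed small risk, the blind copy requirement has order

$$\gamma n^2+\min\{\gamma n\sqrt d,\ \gamma^2n^2\}.$$

The rate of [15] is therefore available up to $d$ of order $n^2$, and no further when $\gamma$ is large. Without a bound on $d$, heterodyne detection is exactly minimax among all blind collective measurements, at every copy count and degree. At fixed floor and growing degree, the critical risk has the unrestricted quantum value when $d\ll N$ and the heterodyne value when $d\gg N$.

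**Earlier work and what is added.** Choosing observables after the measurement is the classical-shadow model [10], an instance of post-measurement information [1]. Collective shadows of finite-dimensional states under additive error are constructed in [8, 13]. Svetlichnyy [17] proves rank-dependent lower bounds for them through a game in which an observable correlated with the state is revealed late. Our lower bounds also use such a game. The targets here are energies of arbitrary degree, the loss is relative, and the comparison with heterodyne is an equality of risks.

For Gaussian states, optimal collective tomography is obtained in [5], which also derives a passive random purification channel from Howe duality. Under an occupation floor, heterodyne is optimal up to constants for tomography among single-copy procedures [6]. Our optimality statement allows entanglement across all copies.

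The compression step is a bosonic version of the quasi-purification of Pelecanos, Spilecki, Tang and Wright [13]. At degree one its variance parallels their second-moment formulas. We add the variance at all degrees and a column-removal step that recovers the sharp constant. The lower bounds borrow two tools: decorrelation by conditioning [14, 4] and Wigner positivity of a quantum convolution [18, 2].

**Access model and plan of proof.** Only a classical record remains when $f$ is disclosed. The parameter set is that of [15], and our lower bounds use its arbitrarily bright modes. We count copies and make no claim about circuit size.

Section 3 proves the upper bounds. Section 4 reduces an arbitrary blind procedure to a classical experiment. Section 5 derives the lower bounds at finite $d$, and Section 6 proves exact heterodyne optimality. Section 7 gives examples.

## 2 Blind experiment and main results

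Let $\rho_A$ be the mixture of coherent states $|Z\rangle$ with $Z\sim\mathrm{CN}(0,A)$ in $\mathbb C^d$. For a nonzero polynomial $f(z)=\sum_{I\in[d]^n}c_Iz_{i_1}\cdots z_{i_n}$ with symmetric coefficients, the target is

$$F_f(A)=\operatorname{Tr}\rho_Af(b)^\dagger f(b)=\mathbb E|f(Z)|^2 .$$

A *blind procedure* consists of one POVM $\mathsf M$ on $N$ copies, with standard Borel outcome space, and a real measurable function $Y_f$ of the outcome for each $f$. The POVM may depend on $d,N,n,a$. Set

$$\mathcal B_d(N,n,a)=\inf_{\mathsf M,(Y_f)}\ \sup_{f\ne0}\ \sup_{A\succeq aI_d}\mathbb E_A\Big(\frac{Y_f}{F_f(A)}-1\Big)^2. \tag{1}$$

Define $\mathcal B_{d,\mathrm{ub}}$ by requiring every $Y_f$ to be unbiased on $\{A\succeq aI_d\}$. Randomized decisions do not help, by convexity. Both risks are nondecreasing in $d$, since the observer can append a mode of occupation $a$.

Write $(N)^{\overline k}$ and $(n)_{\underline k}$ for rising and falling factorials, and put

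$$r=\min(d,N),\qquad x_Q=\frac{\gamma n^2}N,\qquad x_H=\frac{\gamma^2n^2}N,\qquad x_d=\frac{n^2}N\Big(1+\frac2a+\frac r{Na^2}\Big).$$

Thus $x_d=x_H$ for $d\ge N$. Let $\mathcal R_H(N,n,a)$ be the supremum over $d$ of (1) with $\mathsf M$ fixed to be heterodyne detection, whose record is $N$ independent $\mathrm{CN}(0,A+I)$ vectors. We use two results of [15].

* **Scalar bounds** [15, Section 5]. One has $\mathcal B_1\ge\frac7{2304}\min(1,x_Q)$, and $\mathcal B_1\to1$ if $x_Q\to\infty$. If $a$ is fixed, $n\to\infty$ and $x_Q\to\lambda\in(0,\infty)$, then $\mathcal B_1\to1-e^{-\lambda}$. Blindness is no restriction in one mode.
* **Heterodyne bounds** [15, Theorem 6.1]. One has $\mathcal R_H\le1-e^{-x_H}$. Every $f$ has an unbiased heterodyne estimator with relative variance at most
$$S_H(N,n,a)=\sum_{k=1}^n\binom nk^2\frac{k!\,\gamma^{2k}}{(N)^{\overline k}}$$
on $\{A\succeq aI\}$. For $d=1$, no globally unbiased heterodyne estimator has smaller relative variance at $A=a$.

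For the variance formula, work in an eigenbasis of $A$, with eigenvalues $a_i$. As in [15], put $t_I=c_I\prod_\ell\sqrt{a_{i_\ell}}$, so that $F_f(A)=n!\|t\|^2$, and let $R_m$ be the $m$-body reduced matrix of $t/\|t\|$. For $k+j\le n$ define

$$P_{k,j}=\sum_{I,I'\in[d]^{k+j}}|(R_{k+j})_{I,I'}|^2\prod_{\ell\le k}\Big(1+\frac1{a_{i_\ell}}+\frac1{a_{i'_\ell}}\Big)\prod_{\ell>k}\frac1{a_{i_\ell}a_{i'_\ell}}, \tag{2}$$

$$C_{k,j}=\Big(\frac{(N)^{\overline{n-j}}}{(N)^{\overline n}}\Big)^2\sum_{i+l=j}\frac{\big((n)_{\underline{k+j+i}}\big)^2\,(r+2n-k-2j)^{\overline l}}{(N)^{\overline{k+i}}\;k!\,i!\,l!}. \tag{3}$$

**Theorem 2.1 (One receiver for all polynomials).** *There is a POVM depending only on $d,N$ such that every homogeneous $f\neq0$, of any degree $n\ge1$, has a real unbiased statistic $U_f$ with*

$$\frac{\operatorname{Var}_A(U_f)}{F_f(A)^2}=\sum_{1\le k+j\le n}C_{k,j}P_{k,j}\qquad(A\succ0). \tag{4}$$

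*The maximum $S_d$ of (4) over degree-$n$ polynomials and $A\succeq aI$ is attained at $f=z_1^n$, $A=aI$. It satisfies $\log(1+S_d)\le x_d+\frac34x_d^2$.*

**Theorem 2.2 (Blind minimax order).** *There is an absolute constant $c>0$ such that, for all $d,N,n\ge1$ and $a>0$,*

$$c\min(1,x_d)\le\mathcal B_d(N,n,a)\le\min(1,2x_d). \tag{5}$$

*Along any sequence of parameters with $x_d\to\infty$, one has $\mathcal B_d\to1$.*

**Theorem 2.3 (Two critical limits).** *Let $n\to\infty$ and $\lambda\in(0,\infty)$.*

1. *If $a$ is fixed, $d/N\to0$ and $x_Q\to\lambda$, then $\mathcal B_d\to1-e^{-\lambda}$.*
2. *If $d/N\to\infty$ and $x_H\to\lambda$, then $\mathcal B_d\to1-e^{-\lambda}$. Here $a$ may vary.*

**Theorem 2.4 (Exact optimality of heterodyne).** *For every fixed $N,n\ge1$ and $a>0$,*

$$\lim_{d\to\infty}\mathcal B_d(N,n,a)=\mathcal R_H(N,n,a),\qquad\lim_{d\to\infty}\mathcal B_{d,\mathrm{ub}}(N,n,a)=S_H(N,n,a). \tag{6}$$

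The lower bounds in Theorems 2.2 and 2.3 use only $n$th powers of linear forms. They therefore hold for the factorial moment of a single mode named after the measurement.

## 3 Copy compression and its exact variance

### 3.1 The receiver and its first moment

Howe duality [9] decomposes the Fock space of $N$ copies as

$$\bigoplus_\mu V_\mu^d\otimes V_\mu^N .$$

The sum runs over partitions with at most $r$ parts, and the factors are irreducible polynomial representations of $U(d)$ and $U(N)$. The second quantization of $g\otimes I_N$ is $\Gamma_N(g)=\bigoplus_\mu\pi_\mu(g)\otimes I$. The same partitions occur for $r$ copies.

The receiver measures $\mu$, discards $V_\mu^N$, and inserts the maximally mixed state of $V_\mu^r$. It then heterodynes the resulting $dr$ modes, obtains $Z\in\mathbb C^{d\times r}$, and stores $W=ZZ^*$. The compression preserves the expectation of every second-quantized positive matrix.

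For $g\succ0$,

$$\Gamma_r(g)=\int(\det g)^{-r}e^{\operatorname{Tr}(I-g^{-1})ZZ^*}\,|Z\rangle\langle Z|\,\frac{dZ}{\pi^{dr}}.$$

Indeed, between unnormalized coherent vectors at $X,X'$, both sides equal $e^{\operatorname{Tr}X^*gX'}$. The coherent mixture also gives $\operatorname{Tr}\rho_A^{\otimes N}\Gamma_N(I+\Phi)=\det(I-\Phi A)^{-N}$. Hence the statistic

$$e_\Phi=\det(I+\Phi)^{-r}\exp\operatorname{Tr}\big[(I-(I+\Phi)^{-1})W\big]$$

satisfies, by Tonelli,

$$\mathbb E_Ae_\Phi=\det(I-\Phi A)^{-N}\qquad(-I\prec\Phi\prec A^{-1}). \tag{7}$$

Equivalently,

$$\mathbb E_Ae^{\operatorname{Tr}\Theta W}=\det(I-\Theta)^{N-r}\det\big(I-\Theta(I+A)\big)^{-N}\qquad(\Theta\prec(I+A)^{-1}). \tag{8}$$

In particular $W$ has exponential moments. Thus (7) extends to small complex $\Phi$ and may be differentiated under the expectation.

Let $\mathcal D_f=f(\partial_v)\overline f(\partial_w)|_{v=w=0}$, where $\overline f$ has conjugated coefficients. Define

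$$U_f=\frac{\mathcal D_f\,e_{wv^{\mathsf T}}}{(N)^{\overline n}},\qquad e_{wv^{\mathsf T}}=(1+v^{\mathsf T}w)^{-r}\exp\frac{v^{\mathsf T}Ww}{1+v^{\mathsf T}w}. \tag{9}$$

This is real because $\overline{e_\Phi}=e_{\Phi^*}$. It is unbiased because $\mathbb E_Ae_{wv^{\mathsf T}}=(1-v^{\mathsf T}Aw)^{-N}$ and $\mathcal D_f(v^{\mathsf T}Aw)^n=n!F_f(A)$.

### 3.2 The second moment

Take $\Phi=wv^{\mathsf T}$ and $\Psi=w'v'^{\mathsf T}$, and abbreviate

$$\alpha=v^{\mathsf T}Aw,\qquad\alpha'=v'^{\mathsf T}Aw',\qquad\kappa=(v^{\mathsf T}w')(v'^{\mathsf T}w),$$
$$\eta=\big(v^{\mathsf T}(A+I)w'\big)\big(v'^{\mathsf T}(A+I)w\big)-\kappa .$$

Adding exponents gives

$$e_\Phi e_\Psi=(1-\kappa)^{-r}e_\Xi,\qquad I+\Xi=(I+\Psi)(I-\Phi\Psi)^{-1}(I+\Phi). \tag{10}$$

Since $\Phi\Psi\Phi=\kappa\Phi$ and $\Psi\Phi\Psi=\kappa\Psi$,

$$\Xi=\frac{\Phi+\Psi+\Phi\Psi+\Psi\Phi}{1-\kappa}=\begin{pmatrix}w&w'\end{pmatrix}\begin{pmatrix}1&-v^{\mathsf T}w'\\-v'^{\mathsf T}w&1\end{pmatrix}^{-1}\begin{pmatrix}v&v'\end{pmatrix}^{\mathsf T}.$$

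Thus $\det(I-\Xi A)$ reduces to a determinant of order two, and (7) yields

$$\begin{aligned}\mathbb E_Ae_\Phi e_\Psi&=(1-\kappa)^{N-r}\big[(1-\alpha)(1-\alpha')-\eta-\kappa\big]^{-N}\\&=(1-\kappa)^{-r}\Big[\Big(1-\frac\alpha{1-\kappa}\Big)\Big(1-\frac{\alpha'}{1-\kappa}\Big)-\frac\eta{1-\kappa}-\frac{\kappa\alpha\alpha'}{(1-\kappa)^2}\Big]^{-N}.\end{aligned} \tag{11}$$

Apply $\mathcal D_f$ and its primed copy $\mathcal D_f'$. Only monomials $(\alpha\alpha')^{n-k-j}\eta^k\kappa^j$ survive. In an eigenbasis of $A$, the powers of $\alpha$ and $\alpha'$ perform the partial traces that give $(R_{k+j})_{I,I'}$ and its conjugate. Relative to the whitening weight $a_ia_{i'}$, each $\eta$ contributes $1+a_i^{-1}+a_{i'}^{-1}$ and each $\kappa$ contributes $(a_ia_{i'})^{-1}$. The monomial is therefore sent to $(n!)^4\|t\|^4P_{k,j}$.

To find its coefficient, expand the second line of (11). Take $k$ factors $\eta/(1-\kappa)$, take $i$ factors $\kappa\alpha\alpha'/(1-\kappa)^2$, and take order $p$ in each of $\alpha/(1-\kappa)$ and $\alpha'/(1-\kappa)$. Finally take order $l$ in the accumulated power of $(1-\kappa)^{-1}$. This contributes

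$$\frac{(N)^{\overline{k+i}}}{k!\,i!}\Big(\frac{(N+k+i)^{\overline p}}{p!}\Big)^2\frac{(r+k+2i+2p)^{\overline l}}{l!},\qquad i+l=j,\quad p=n-k-j-i.$$

Summing and multiplying by $(n!/(N)^{\overline n})^2$ gives (3). Since $C_{0,0}P_{0,0}=1$, formula (4) follows.

The coefficient calculation is valid for any real $r$. Bounding each factorial in (3) gives

$$|C_{k,j}|\le\frac1{k!}\Big(\frac{n^2}N\Big)^k\frac1{j!}\Big(\frac{n^2(|r|+2n+n^2/N)}{N^2}\Big)^j. \tag{12}$$

For the actual value of $r$ all coefficients are nonnegative. Also $P_{k,j}\le(1+2/a)^ka^{-2j}$, with simultaneous equality at $f=z_1^n$, $A=aI$. Using $n^2/(Na)\le x_d/2$, we get

$$\log(1+S_d)\le x_d+\frac{2n^3}{N^2a^2}+\frac{n^4}{N^3a^2}\le x_d+\tfrac34x_d^2 .$$

This proves Theorem 2.1. The decisions $U_f/(1+S_d)$ have risk at most $S_d/(1+S_d)\le\min\{1,\log(1+S_d)\}$, which proves the upper bound in (5).

### 3.3 Removing full columns

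We prove Theorem 2.3(1). The lower limit is the scalar bound. For the upper limit we must reduce the term $2/a$ in $x_d$ to $1/a$. Fix $0<b<a$ and put $s=\lfloor bN\rfloor$. Eventually $r=d$. All estimates in this subsection are uniform in $f$ and $A\succeq aI$.

**Lemma 3.1 (The last row is long).** *For fixed $0<b<a$ and $d/N\to0$, there is $c'>0$ such that $\Pr_A(\mu_d<bN)\le e^{-c'N}$ for all large $N$.*

*Proof.* With $Q=A(I+A)^{-1}$, one has $\rho_A^{\otimes N}=\det(I-Q)^N\Gamma_N(Q)$. Hence $\mu$ has the Schur measure $\det(I-Q)^Ns_\mu(Q)s_\mu(1^N)$. This is the law of the RSK shape of a $d\times N$ array of independent geometric variables with mean $a_i$ in row $i$; see [12]. By Greene's theorem [7], $\mu_1+\dots+\mu_{d-1}$ is the largest weight of a union $\mathcal C$ of $d-1$ chains in $[d]\times[N]$. So $\mu_d$ is the weight outside an optimal $\mathcal C$.

Scan the columns from left to right, starting in row $d$. Decrease the row index by one after each visit to $\mathcal C$. The visited cells of $\mathcal C$ form an antichain, so there are at most $d-1$ of them. The scan therefore visits at least $N-d+1$ cells outside $\mathcal C$. There are at most $\sum_{j<d}\binom Nj=e^{o(N)}$ possibilities for this set of cells. For each fixed set, Chernoff's bound makes weight below $bN$ exponentially unlikely, since each entry stochastically dominates a geometric variable of mean $a$. A union bound completes the proof. □

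Modify the receiver as follows. Outside $\mathcal E=\{\mu_d\ge s\}$, report zero. On $\mathcal E$, put $\mu'=(\mu_1-s,\dots,\mu_d-s)$ and use the unitary identification

$$\pi_\mu(g)=(\det g)^s\pi_{\mu'}(g).$$

Insert the maximally mixed multiplicity state for $\mu'$ and heterodyne. Define $\widetilde U_f$ by (9), with $\widetilde e_\Phi=\det(I+\Phi)^se_\Phi$ in place of $e_\Phi$. This procedure is blind.

Given $\mu$ in $\mathcal E$, the mean of $\widetilde e_\Phi$ under the new receiver equals that of $e_\Phi$ under the old one. Identity (10) holds for $\widetilde e$ with $r$ replaced by $d-s$. Consequently

$$\mathbb E\widetilde U_f=\mathbb E[U_f;\mathcal E],\qquad\mathbb E\widetilde U_f^2=\mathbb E[J_f;\mathcal E],\qquad J_f=\frac{\mathcal D_f\mathcal D_f'\,[(1-\kappa)^se_\Phi e_\Psi]}{((N)^{\overline n})^2}, \tag{13}$$

where the right sides refer to the old receiver.

We first remove $\mathcal E$ from (13). Rescale all four formal vectors by $A^{-1/2}$ and restrict their new coordinates to modulus at most $N^{-2}$. For large $N$, the function differentiated in $J_f$ is bounded there by $2\exp(4N^{-3}\operatorname{Tr}A^{-1}W)$. Cauchy's estimate and $\sum_I|t_I|\le d^{n/2}\|t\|$ give

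$$|J_f|\le2N^{10n}F_f(A)^2\exp(4N^{-3}\operatorname{Tr}A^{-1}W).$$

By (8), the second moment of the exponential is at most $(1-8\gamma N^{-3})^{-dN}\le2$. Since $N\asymp n^2$, Lemma 3.1 and Cauchy–Schwarz give $\mathbb E[|J_f|;\mathcal E^c]=o(F_f(A)^2)$. Likewise $\mathbb E\widetilde U_f/F_f(A)\to1$, because $S_d$ stays bounded.

By (11), $\mathbb EJ_f/F_f(A)^2=\sum C_{k,j}P_{k,j}$ with $r=d-s$ in (3). Put $\nu=\lambda/\gamma=\lim n^2/N$. For fixed $k,j$, these coefficients tend to $\nu^k(-b\nu)^j/(k!j!)$, and (12) supplies a summable majorant. Permutation symmetry of $R_m$ now gives

$$\frac{\mathbb E\widetilde U_f^2}{F_f(A)^2}=\sum_{m\le n}\frac{\nu^m}{m!}\sum_{I,I'}|(R_m)_{I,I'}|^2\prod_{\ell\le m}\Big(1+\frac1{a_{i_\ell}}+\frac1{a_{i'_\ell}}-\frac b{a_{i_\ell}a_{i'_\ell}}\Big)+o(1).$$

The function $1+u+v-buv$ is positive and increasing in each variable on $[0,1/a]^2$. The right side is thus at most $e^{\lambda_b}+o(1)$, where $\lambda_b=\nu(1+2/a-b/a^2)$. The decisions $e^{-\lambda_b}\widetilde U_f$ have risk at most $1-e^{-\lambda_b}+o(1)$. Finally $\lambda_b\to\lambda$ as $b\uparrow a$.

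## 4 Reduction to a classical experiment

### 4.1 Husimi laws

A *Husimi law* on $\mathbb C^k$ has density $\pi^{-k}\langle z|\sigma|z\rangle$ for some state $\sigma$. This density is at most $\pi^{-k}$. The class is closed under marginals, conditioning on coordinates, independent products, unitary changes of coordinates, and addition of an independent vector. Each of these comes from the corresponding operation on $\sigma$.

Call a Husimi law *regular* if it is the convolution of a probability law with $\mathrm{CN}(0,I/2)$.

**Lemma 4.1 (Noise in a Husimi law).** *If $B,B'$ are independent Husimi vectors, then $(B+B')/\sqrt2$ is regular. If $V$ is regular, with density $g$ and score $\mathsf s=\partial\log g(V)$, then $\mathbb E\mathsf s=0$ and $\mathbb E\,\mathsf s\mathsf s^*\preceq I$. Its Hermitian covariance, when finite, is at least $I$.*

*Proof.* The normalized sum is the heterodyne record of one output of a balanced beam splitter with input $\sigma\otimes\sigma'$. The Wigner function of that output is a rescaled convolution of the input Wigner functions. At each point it is a positive multiple of $\operatorname{Tr}\sigma\sigma''$, where $\sigma''$ is a reflected and displaced copy of $\sigma'$. It is therefore nonnegative [18, 2]. Its convolution with $\mathrm{CN}(0,I/2)$ is the Husimi density, which proves regularity.

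A regular density is smooth and positive, with integrable derivatives and finite Fisher information. Thus $\mathbb E\mathsf s=0$ and $\mathbb E\,\mathsf s\mathsf s^*=-\mathbb E\,\partial\overline\partial\log g$. Since $e^{|z|^2}g(z)$ is a sum of squared moduli of entire functions, its logarithm is plurisubharmonic. Hence $-\partial\overline\partial\log g\preceq I$.

Finally, Husimi moments are antinormally ordered, and $(b-z)(b-z)^\dagger\succeq I$ for each normalized mode $b$ and scalar $z$. This gives the covariance bound. □

### 4.2 Reference modes and the late polynomial

Fix a degree-$n$ polynomial $f_0\neq0$ on $\mathbb C^p$ and positive integers $q,m,K$ with

$$d\ge q+2mpK. \tag{14}$$

Use $q$ reference modes, with coordinates $z_0$, and $M=2mK$ blocks of $p$ modes, with coordinates $z_1,\dots,z_M$. Draw the following independently:

* matrices $H_1,\dots,H_M\in\mathbb C^{p\times q}$ with independent $\mathrm{CN}(0,(1+a)/N)$ entries;
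* a uniformly random ordering $i_1,\dots,i_M$ of the blocks;
* phases $\omega_1,\dots,\omega_m$, independent and uniform on $\{\pm1,\pm i\}$;
* a matrix $\xi\in\mathbb C^{p\times q}$, whose law will encode the hypothesis.

For $L\ge1$, let $X$ be the matrix obtained by stacking $LI_q,H_1,\dots,H_M$ and zero rows for any unused modes. The covariance is

$$A=aI_d+XX^*.$$

An integer $s\le M-2m$ will be chosen in Proposition 4.2. For any array $u$ indexed by blocks, write

$$[u]=\frac1{\sqrt{2m}}\sum_{j=1}^m\omega_j\big(u_{i_{s+2j-1}}+u_{i_{s+2j}}\big).$$

Put $\beta=[H]+\xi$, and let $\beta_L$ be its entrywise rounding to $L^{-1}\mathbb Z[i]$. The polynomial is

$$f(z)=f_0\big([z]-L^{-1}\beta_Lz_0\big). \tag{15}$$

Rounding leaves only countably many polynomials, so $Y=Y_f$ is measurable.

Under $\mathrm{CN}(0,A)$, the argument of $f_0$ in (15) has covariance

$$a(I_p+L^{-2}\beta_L\beta_L^*)+(\beta_L-[H])(\beta_L-[H])^*.$$

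Therefore

$$F_f(A)/F_*\longrightarrow1\ \text{ in probability as }L\to\infty,\qquad F_*=F_{f_0}(aI_p+\xi\xi^*). \tag{16}$$

The law of this ratio depends on neither $s$ nor the measurement. If the procedure has worst-case risk $R$, then

$$\mathbb E\big[(Y/F_f(A)-1)^2\,\big|\,f,A\big]\le R. \tag{17}$$

The state does not depend on $\xi$. The observer can learn about $\xi$ only by comparing the disclosed $\beta$ with a stored prediction of $[H]$.

### 4.3 Decoupling the posterior

Let $G\in\mathbb C^{q\times N}$ have independent standard complex Gaussian entries, and set

$$\Omega=\frac{NI_q+GG^*}{1+a}.$$

**Proposition 4.2 (Classical comparison).** *Fix a blind procedure and $L$. One can choose $s$, a random element $\mathsf S$ containing $G$, and random $p\times q$ matrices $V_1,\dots,V_m$ with the following properties. Given $\mathsf S$, the $V_j$ are independent and regular. The elements $(\mathsf S,V_1,\dots,V_m)$, $\omega$ and $\xi$ are independent. Some function $\widetilde Y$ of*

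$$\mathsf S,\qquad\omega,\qquad\xi\Omega^{1/2}+\frac1{\sqrt m}\sum_{j=1}^m\omega_jV_j \tag{18}$$

*satisfies*

$$\Pr(Y\ne\widetilde Y)\le\delta:=\sqrt{(2m-1)pq/K}.$$

*None of these choices depends on the law of $\xi$. Moreover $\mathbb E\|V_j\|_F^4$ is bounded in terms of $p,q,N$ alone.*

*Proof.* The state $\rho_A^{\otimes N}$ is the average over $G$ of $\rho_{aI}^{\otimes N}$ displaced by $XG$. Generate the measurement outcome $O$ in this way. Let $H$ be the stack of the $H_i$.

A quantum-limited amplifier of gain $1+a$ sends $|z/\sqrt{1+a}\rangle$ to the thermal state of occupation $a$ displaced by $z$. Given $G$, the reference and unused modes have a known state. Thus, given $G$, the outcome is produced by a POVM $\mathsf M_G$ on the coherent state $|HG/\sqrt{1+a}\rangle$. Blindness ensures that $\mathsf M_G$ does not depend on $H$, the ordering, $\omega$ or $\xi$.

Put $B=H\Omega^{1/2}$, with blocks $B_i$. Let $T$ be the second quantization of the strict contraction $B\mapsto B\Omega^{-1/2}G/\sqrt{1+a}$, scaled so that $\operatorname{Tr}T^*T=1$. Since $(1+a)\|B\|_F^2=N\|H\|_F^2+\|HG\|_F^2$,

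$$T|B\rangle=\text{const}\cdot e^{-N\|H\|_F^2/(2(1+a))}\,\big|HG/\sqrt{1+a}\big\rangle .$$

The square of the scalar is proportional to the prior density. The joint law of $(B,O)$ given $G$ is therefore

$$\langle B|T^*\mathsf M_G(do)T|B\rangle\,\frac{dB}{\pi^{pqM}}.$$

The positive trace-class measure $T^*\mathsf M_G(\cdot)T$ has a state-valued density with respect to its trace. Hence the posterior of $B$ given $(G,O)$ is a Husimi law.

Let $\mathsf S_s$ consist of $G$, $O$, the ordering, and $B_{i_1},\dots,B_{i_s}$. Let $h(s)$ be the conditional differential entropy of $B_{i_{s+1}}$ given $\mathsf S_s$. By symmetry of the ordering, every later block has the same conditional entropy, and $h$ is nonincreasing. The Husimi density bound and the Gaussian prior give

$$pq\log\pi\le h(s)\le pq\log(\pi e)+p\,\mathbb E\log\det(I+GG^*/N)\le pq\log(2\pi e).$$

The total decrease of $h$ is thus at most $2pq$.

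Given $\mathsf S_s$, compare the joint law of the next $2m$ blocks with the product of their marginals. The expected Kullback–Leibler divergence is

$$\sum_{j=0}^{2m-1}\big(h(s)-h(s+j)\big)\le(2m-1)\big(h(s)-h(s+2m-1)\big).$$

For one of $s=0,2m,\dots,2m(K-1)$, this is at most $2(2m-1)pq/K$. This pigeonhole step is the conditioning argument of [14, 4]. Fix that $s$ and take $\mathsf S=\mathsf S_s$.

By Pinsker's inequality, the $2m$ blocks agree with probability at least $1-\delta$ with conditionally independent versions $\widetilde B_1,\dots,\widetilde B_{2m}$ having the same conditional marginals. Set $V_j=(\widetilde B_{2j-1}+\widetilde B_{2j})/\sqrt2$. These are regular by Lemma 4.1. Their fourth moments are controlled by the prior of $B_i$.

The decision $Y$ is a function of $(\mathsf S,\omega,\beta\Omega^{1/2})$. On the agreement event, this triple equals (18). Define $\widetilde Y$ by the same function. □

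## 5 Lower bounds at a finite number of modes

In this section $p=1$ and $f_0(z)=z^n$. Thus $F_*=F_0(1+\|\xi\|^2/a)^n$, where $F_0=n!a^n$.

### 5.1 The uniform bound

Take $m=1$ and $q\le N$, and put $y=\gamma^2n^2q/N^2$. For $u>0$, compare

$$\xi=0\qquad\text{with}\qquad\xi\sim\mathrm{CN}(0,\tau I_q/q),\quad\tau=au/n .$$

This resembles detection of a dense regression signal with $q$ covariates and $N$ observations [11].

By regularity, (18) is a randomization of $(G,\ \xi\Omega^{1/2}+\mathrm{CN}(0,I/2))$. The identity $\mathbb E\operatorname{Tr}(GG^*)^2=qN(q+N)$ and the inequality $v-\log(1+v)\le v^2/2$ bound the divergence of the alternative from the null by

$$\frac{2\tau^2}{q^2}\,\mathbb E\operatorname{Tr}\Omega^2=\frac{2\tau^2N(q+4N)}{q(1+a)^2}\le\frac{10u^2}y.$$

By Proposition 4.2 and Pinsker's inequality, the two laws of $Y$ have total variation distance at most

$$2\sqrt{q/K}+u\sqrt{5/y}. \tag{19}$$

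Under the alternative, $F_*/F_0\ge1+u\zeta$, where $\zeta=\|\xi\|^2/\tau$ is the mean of $q$ standard exponentials. Chernoff's bound gives $\Pr(\zeta<1/24)\le e/24<1/8$.

Suppose $r\ge33$. Choose

$$q=\lfloor r/33\rfloor,\qquad K=16q,\qquad u=\tfrac19\min(1,\sqrt y),\qquad h=u/24.$$

Then (14) holds and (19) is at most $3/4$. Test the hypotheses by comparing $Y$ with $F_0(1+h/2)$. The two error probabilities sum to at least $1/4$.

By (16), an error entails loss at least $h^2/5$, except when $\zeta<1/24$ under the alternative or on an event whose probability vanishes as $L\to\infty$. Hence (17) gives

$$\tfrac14\le\tfrac18+10R/h^2,\qquad\text{so}\qquad R\ge h^2/80 .$$

Now $x_d\le2x_Q+66y$. Together with the scalar bound, this proves the lower bound in (5) when $r\ge33$. If $r<33$, then $x_d\le2x_Q+33x_Q^2$, and the scalar bound suffices.

### 5.2 Collapse

Suppose $x_d\to\infty$. Subsequences with $x_Q\to\infty$ are covered by the scalar bound, so assume that $x_Q$ is bounded. Then $y_0=\gamma^2n^2r/N^2\to\infty$ and $r\ge y_0/x_Q^2$. Choose

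$$q=\lfloor r/\sqrt{y_0}\rfloor,\qquad K=\lfloor r/3\rfloor,\qquad u=y^{1/4}.$$

Eventually (14) holds. Moreover $q\to\infty$, $y\to\infty$, and (19) tends to zero. Take $L$ large enough along the sequence for (16) to apply.

For a procedure with $R\le1$, (17) shows that $Y\le y^{1/8}F_0$ with probability tending to one under the null. The same then holds under the alternative. There, $F_*\ge y^{1/4}F_0/2$ with probability tending to one. The loss is therefore at least $1-o(1)$ with probability tending to one, and $R\to1$. This completes the proof of Theorem 2.2.

### 5.3 The critical limit with many modes

One pair of blocks supplies half a unit of Gaussian noise. With many pairs, the likelihood ratio obeys the second-moment bound of a full unit.

**Lemma 5.1 (Likelihood ratio for added noise).** *Let $V_1,\dots,V_m$ be independent regular vectors in $\mathbb C^q$, and put $\overline V=m^{-1/2}\sum_j\omega_jV_j$ with independent phases as above. Let $P$ be the law of $(\omega,\overline V)$. Obtain $P'$ by adding independent $\mathrm{CN}(0,\Sigma)$ noise to $\overline V$, where $8\Sigma^2\prec I$. For every integer $0\le k_0\le m/2$,*

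$$\Big\|\frac{dP'}{dP}\Big\|_{L^2(P)}\le\Big(\frac{m^{2k_0}}{(m)_{\underline{2k_0}}}\Big)^{1/2}\det(I-\Sigma^2)^{-1/2}+2^{-k_0/2}\det(I-8\Sigma^2)^{-1/2}. \tag{20}$$

*Proof.* Diagonalize $\Sigma$ and put $\Delta=\sum_l\Sigma_{ll}\partial_l\overline\partial_l$. Define $h_k\ge0$ by $\sum_kh_kz^k=\det(I-z\Sigma^2)^{-1}$. Let $g$ be the density of $\overline V$ given $\omega$, and put $\ell_k=\Delta^kg/(k!g)$.

Let $\phi_t$ be the density of $\mathrm{CN}(0,I/2+t\Sigma)$. Gaussian integration gives

$$\int\phi_t\phi_{t'}/\phi_0=\det(I-4tt'\Sigma^2)^{-1}.$$

Thus the terms $\Delta^k\phi_0/(k!\phi_0)$ of $\phi_1/\phi_0$ are orthogonal, with squared norms $4^kh_k$. The vector $\overline V$ has an independent summand of density $\phi_0$. Evaluate the series at that summand and condition on $(\omega,\overline V)$. This yields

$$\frac{dP'}{dP}=\sum_k\ell_k,\qquad\Big\|\sum_{k>k_0}\ell_k\Big\|_2^2\le\sum_{k>k_0}4^kh_k\le2^{-k_0}\det(I-8\Sigma^2)^{-1}.$$

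For $k\le k_0$ we use a higher-order form of the score projection behind Stam's inequality [16]. Let $\mathsf s_j$ be the score of $\omega_jV_j$. One integration by parts in each of $2k$ distinct summands gives $\ell_k=\mathbb E[u_k\mid\omega,\overline V]$, where

$$u_k=\frac{m^k}{k!\,(m)_{\underline{2k}}}\sum_{\substack{j_1,\dots,j_k,\,j_1',\dots,j_k'\\\text{all distinct}}}\ \prod_{l=1}^k\mathsf s_{j_l'}^*\Sigma\,\mathsf s_{j_l}.$$

After averaging over phases, the scores are independent, with

$$\mathbb E\mathsf s_j=0,\qquad\mathbb E\,\mathsf s_j\mathsf s_j^{\mathsf T}=0,\qquad\mathbb E\,\mathsf s_j\mathsf s_j^*\preceq I.$$

The $u_k$ are therefore orthogonal. In $\mathbb E|u_k|^2$, two terms contribute only if their unprimed index sets agree and their primed index sets agree. Each term has $(k!)^2$ such partners, indexed by pairs of permutations.

For each partner, the expectation factors over the cycles of the relative permutation. A cycle of length $c$ gives the trace of an alternating product of $2c$ score covariances and $2c$ copies of $\Sigma$. By Hölder's inequality its modulus is at most $\operatorname{Tr}\Sigma^{2c}$. The cycle-index identity

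$$\sum_{\pi\in S_k}\ \prod_{\text{cycles }\mathfrak c\text{ of }\pi}\operatorname{Tr}\Sigma^{2|\mathfrak c|}=k!\,h_k$$

now gives $\mathbb E|u_k|^2\le m^{2k}h_k/(m)_{\underline{2k}}$. Sum over $k\le k_0$, apply conditional Jensen, and add the tail bound. □

*Proof of Theorem 2.3(2).* The upper limit follows from $\mathcal B_d\le\mathcal R_H\le1-e^{-x_H}$. For the lower limit take

$$m=\lfloor(d/(3N))^{1/4}\rfloor,\qquad q=mN,\qquad K=m^3N .$$

Then (14) holds, $m\to\infty$ and $\delta\to0$.

Fix an integer $J\ge1$. For $0\le j\le J$ put $t_j=ae^{j\lambda/n}$ and $F_j=F_0e^{j\lambda}$. Under hypothesis $j$, let $\xi\sim\mathrm{CN}(0,(t_j-a)I/q)$, and let $P_j$ be the law of (18). Since $t_j-a=O(a/n)$ and $q\to\infty$, we have $F_*/F_j\to1$ in probability.

Take $L$ large along the sequence and clip $\widetilde Y$ to $[F_0/2,2F_J]$. Call the result $\widehat Y$. Its losses are uniformly bounded, so (16), (17) and Proposition 4.2 give

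$$\mathbb E_j(\widehat Y/F_j-1)^2\le R+o(1)\qquad(0\le j\le J). \tag{21}$$

Because $q/N\to\infty$, the matrix $G^*G/q$ differs from $I_N$ by $o_P(1)$ in operator norm. Hence $(1+a)\Omega/q$ has $N$ eigenvalues equal to $1+o_P(1)$ uniformly, and its other eigenvalues equal $N/q$. Passing from $P_j$ to $P_{j+1}$ adds Gaussian noise whose covariance $\Sigma_j$ has the spectrum of $(t_{j+1}-t_j)\Omega/q$. In probability,

$$\|\Sigma_j\|\to0,\qquad\operatorname{Tr}\Sigma_j^2=\frac{\lambda^2N}{\gamma^2n^2}(1+o_P(1))\to\lambda .$$

Condition all hypotheses on an event determined by $G$, of probability tending to one, on which these limits are uniform. Inequality (21) persists.

Given $\mathsf S$, the Gaussian signal already present in $P_j$ can be absorbed into $V_1,\dots,V_m$, which stay independent and regular. Apply (20), and let $k_0\to\infty$ after the main limit. The likelihood ratios $\Lambda_j=dP_{j+1}/dP_j$ then satisfy $\mathbb E_j\Lambda_j^2\le e^\lambda+o(1)$.

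We finish with a finite-difference argument of Bobrovsky–Zakai type [3]. Put $\psi_j=1-e^{-\lambda}\Lambda_j$ and $b_j=\mathbb E_j\widehat Y/F_j$. Then

$$\mathbb E_j\psi_j^2\le1-e^{-\lambda}+o(1),\qquad\mathbb E_j\big[(1-\widehat Y/F_j)\psi_j\big]=1-e^{-\lambda}+b_{j+1}-b_j .$$

Sum over $j<J$. By (21), $|b_J-b_0|\le2\sqrt R+o(1)$. For $R\le1$, Cauchy–Schwarz gives

$$1-e^{-\lambda}\le\sqrt{R(1-e^{-\lambda})}+2/J+o(1).$$

Letting $J\to\infty$ proves $\liminf\mathcal B_d\ge1-e^{-\lambda}$. □

## 6 Exact optimality of heterodyne detection

Here $N,n,a$ are fixed. We show that a blind procedure on sufficiently many modes can be imitated from heterodyne data.

**Lemma 6.1 (Simulation).** *Fix $f_0$ on $\mathbb C^p$, covariances $A_1,\dots,A_J\succeq aI_p$ and $\varepsilon>0$. For all sufficiently large $d$ and every blind procedure on $d$ modes, there are a randomized $p$-mode heterodyne rule $Y'$ and priors $\Pi_1,\dots,\Pi_J$ on admissible pairs $(f,A)$ such that, for each $j$:*

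1. *$\Pi_j\big(|F_f(A)/F_{f_0}(A_j)-1|>\varepsilon\big)\le\varepsilon$;*
2. *the law of $Y_f$ under $\Pi_j$ is within $\varepsilon$ in total variation of the law of $Y'$ at $A_j$.*

*Proof.* Under $\Pi_j$, use Section 4.2 with independent $\mathrm{CN}(0,(A_j-aI)/q)$ columns in $\xi$. We choose $q$, $m$, $K$ and $L$ large in that order. The first assertion follows from (16) and the law of large numbers for $\xi\xi^*$.

At fixed $q$, condition on $(\mathsf S,\omega)$ and consider the noise $\overline V$ in (18). Write it as $m^{-1/2}\sum_i\omega_iV_i'+\mathrm{CN}(0,I/2)$, with all summands independent. The unconditional fourth moments of the $V_i'$ are bounded by those of the $V_i$, by Jensen's inequality.

Convolution with the last summand turns any function bounded by one into a function with uniformly bounded third derivatives. Lindeberg replacement therefore puts $\overline V$ within expected total variation $O(m^{-1/2})$ of the Gaussian with its conditional mean and real covariance. The constant depends only on $p,q,N$.

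The pseudocovariance of this Gaussian is $m^{-1}\sum_i\omega_i^2D_i$, where $D_i$ is the pseudocovariance of $V_i$ given $\mathsf S$. Its expected norm is $O(m^{-1/2})$, since the $\omega_i^2$ are independent signs. The real covariance is bounded below, so deleting the pseudocovariance costs another $O(m^{-1/2})$ in expected total variation. We are left with $\mathrm{CN}(\overline\mu,\overline C)$, where $\overline\mu,\overline C$ are functions of $(\mathsf S,\omega)$. Lemma 4.1 gives $\overline C\succeq I$.

Up to this error, (18) can be generated from

$$\big(G,\ \xi\Omega^{1/2}+E\big), \tag{22}$$

where $E$ has independent standard complex Gaussian entries. Indeed, draw $(\mathsf S,\omega)$ given $G$ and add $\mathrm{CN}(\overline\mu,\overline C-I)$ noise.

In an eigenbasis of $\Omega$, the columns in (22) are conditionally independent, with covariances $I+\theta_l(A_j-aI)$. Here the $\theta_l$ are the eigenvalues of $\Omega/q$. As $q\to\infty$, the largest $N$ of them tend in probability to $(1+a)^{-1}$. The corresponding covariances tend to

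$$(I+A_j)/(1+a),$$

which is the covariance of a rescaled heterodyne observation. The remaining $\theta_l$ equal $N/((1+a)q)$. Those columns together have divergence $O(1/q)$ from standard Gaussian noise, which does not depend on $j$.

Thus $N$ heterodyne observations simulate (22) with error tending to zero. Apply $\widetilde Y$ to the simulated version of (18), and take $K$ large to make $\delta$ small. All errors are uniform in the blind procedure. □

*Proof of Theorem 2.4.* Heterodyne detection is blind, so the monotone limits in (6) are at most their stated values. Let $R$ be either limit, and fix $f_0$.

For $A_0\succeq aI_p$ and $\epsilon>0$, let $\mathcal K(A_0,\epsilon)$ be the set of heterodyne rules for $F_{f_0}$ with risk at most $R+\epsilon$ at $A_0$. In the unbiased case, also require absolute relative bias at most $\epsilon$ there. We regard these rules as elements of $L^2$ of the heterodyne law at $aI_p$.

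These sets have the finite intersection property. To see this, apply Lemma 6.1 to a finite list of covariances and a blind procedure of risk at most $R+\varepsilon$, unbiased if required. Clip the decisions to $[-D,D]$, where $D\ge2\max_jF_{f_0}(A_j)$.

When $F_f(A)$ is within relative error $\varepsilon<1$ of $F_{f_0}(A_j)$, clipping does not increase the loss. It changes the conditional mean by at most $\mathbb E[Y_f^2\mid f,A]/D=O(1/D)$. The clipped heterodyne rule thus has risk at most $R+O(D^2\varepsilon)$ at each $A_j$. In the unbiased case its relative bias is $O(D^{-1}+D\varepsilon)$. Choose $D$ large and then $\varepsilon$ small, and average out the randomization.

Each $\mathcal K(A_0,\epsilon)$ is convex. It is also closed: the heterodyne laws are mutually absolutely continuous, Fatou's lemma preserves the risk bound, and bounded second moments preserve the bias bound. So each set is weakly closed, and $\mathcal K(aI_p,1)$ is weakly compact. All the sets therefore have a common element.

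This element is a heterodyne rule with risk at most $R$ at every $A_0\succeq aI_p$. In the unbiased case it is globally unbiased. Taking the supremum over $p$ and $f_0$ proves the first equality in (6). Taking $p=1$ and $f_0=z^n$ proves the second. □

## 7 Examples and resource consequences

### 7.1 What compression removes

By (8), adding an independent scatter matrix of $N-r$ standard complex Gaussian vectors to $W$ reproduces the heterodyne scatter matrix in law. Compression thus removes $N-r$ copies of pure vacuum noise from the record.

For a unit vector $v$ and $t=v^*Av$, the degree-one statistic is $(v^*Wv-r)/N$. Its relative variance is

$$\frac1N\Big(1+\frac2t+\frac r{Nt^2}\Big).$$

Take $t=10^{-3}$ and $N=10^6$. Counting photons in a mode known in advance gives relative variance about $0.001$, and heterodyne gives about $1.002$. With $d=1000$, the compressed record gives about $0.003$ for any such mode named afterwards.

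At degree two, the nonconstant coefficients (3) are

$$C_{1,0}=\frac4N,\qquad C_{2,0}=\frac2{N(N+1)},\qquad C_{0,1}=\frac{4(r+2+1/N)}{(N+1)^2},$$
$$C_{1,1}=\frac{4(r+1)}{N(N+1)^2},\qquad C_{0,2}=\frac{2r(r+1)}{N^2(N+1)^2}.$$

Setting $r=N$ gives $S_d=4\gamma^2/N+2\gamma^4/(N(N+1))$, in agreement with $S_H$.

### 7.2 Copy budgets

Let $\varepsilon$ be below a sufficiently small absolute constant. By Theorem 2.2, the least $N$ with $\mathcal B_d\le\varepsilon^2$ has the following order.

| Number of modes | Copies needed and sufficient |
|---|---|
| $d\le n^2/\varepsilon^2$ | $\gamma n^2/\varepsilon^2$ |
| $n^2/\varepsilon^2\le d\le\gamma^2n^2/\varepsilon^2$ | $\gamma n\sqrt d/\varepsilon$ |
| $d\ge\gamma^2n^2/\varepsilon^2$ | $\gamma^2n^2/\varepsilon^2$ |

Medians over $O(\log(2J/\alpha))$ independent batches estimate $J$ energies to relative error $O(\varepsilon)$ with joint failure probability at most $\alpha$. The polynomials may be supplied later, provided they are chosen independently of the records.

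### 7.3 The low-brightness separation

Corollary 6.2 of [15] treats $\gamma n^2\ll N\ll\gamma^2n^2$. In this regime a tuned measurement is consistent, while the heterodyne minimax risk tends to one. Theorem 2.2 locates the boundary for blind measurements:

$$d\ll\Big(\frac N{\gamma n}\Big)^2\ \Longrightarrow\ \mathcal B_d\to0,\qquad d\gg\Big(\frac N{\gamma n}\Big)^2\ \Longrightarrow\ \mathcal B_d\to1 .$$

This threshold is $o(N)$. Every blind procedure can therefore have worst-case risk tending to one even though the copies greatly outnumber the modes. When $d/N$ tends to a positive finite constant, our results give the order of the critical risk but not its exact value.
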